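# On the Dependence of the Forward-Backward Limit on the Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sum of an inverse strongly monotone operator and a maximal monotone operator on a Hilbert space has many zeros, the relaxed forward-backward method selects one of them. We study how this zero depends on the parameters, taken in a compact subset of the convergence region. If the step sizes have bounded variation, the dependence is Hölder continuous of order 1/2 in the supremum norm, with a dimension-free constant. Without a bound on the variation, no modulus of continuity is valid for all problems, even in $\mathbb R^4$. For constant parameters we determine the optimal pointwise moduli and show that in $\ell^2$ the limit can be a nowhere differentiable function of the step size. For convex minimization with constant parameters, the sharp dimension-free modulus is $\delta\sqrt{\log(1/\delta)}$.

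## 1. Introduction

Many variational inequalities and convex programs take the form
$$0\in Ax+Bx,\tag{1}$$
where $A$ is $\kappa$-inverse strongly monotone and $B$ is maximal monotone on a real Hilbert space $\mathscr H$. We assume that the solution set $\Omega$ is nonempty. A standard method for (1) is the relaxed forward-backward splitting
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n(I+r_nB)^{-1}(x_n-r_nAx_n).\tag{2}$$
Combettes [1] studied its weak convergence for $\alpha_n\le1$. Jiao and Wang [2] allowed $\alpha_n$ up to $4\kappa/(2\kappa+r_n)$. Their Theorem 7 requires bounded variation of $(r_n)$, but not of $(\alpha_n)$. The admissible range was enlarged in [3, 4] to
$$\mathcal P=\{(r,\alpha):\ r>0,\ \alpha>0,\ \alpha+r/(2\kappa)<2\}.$$

If $\Omega$ is affine, the limit is $P_\Omega x_0$ [5]. In general it is described in [2] only through the projections $P_\Omega x_n$, and it depends on the parameters. We ask: *how far can the limit move if every parameter is changed by at most $\delta$?*

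The available estimates do not answer this. Comparing two orbits step by step, using the resolvent inequality of [6], gives a bound of order $\delta\sum_n\|x_{n+1}-x_n\|$, which may be infinite. Kobayashi's inequality and its forward-backward versions [7–9] contain the term $(\sum_{j<n}r_j^2)^{1/2}$, which diverges when the steps stay away from zero. We know of no earlier modulus of continuity valid for all problems (1).

For parameters in a compact subset of $\mathcal P$, and with $d=\operatorname{dist}(x_0,\Omega)$, we obtain the following answers.

* If both step size sequences have variation at most $V$, the limit moves by at most $Ce^{CV}\sqrt\delta\,d$, and by at most $C\sqrt{(1+V)\delta}\,d$ when there is no relaxation. The relaxation parameters may oscillate freely. This is the same asymmetry as in [2].
* The bound on the variation cannot be dropped: with $V$ of order $1/\delta$, the limit can move by a fixed fraction of $d$.
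* For constant parameters, the pointwise modulus of continuity $\omega$ satisfies $\sum_N\omega(1/N)^2<\infty$. In $\ell^2$ nothing more can be said about its size.
* For convex minimization with constant parameters, the sharp dimension-free bound is of order $\delta\sqrt{\log(1/\delta)}\,d$.

Energy estimates for interpolated orbits are familiar from the error analysis of evolution equations [10]. Two of our examples prescribe orbits and then extend the operator, as in [11–13]; a travelling bell-shaped profile also appears in [12].

Section 2 collects the tools, Section 3 proves the upper bounds, and Section 4 gives the matching examples. Section 5 treats the gradient projection and proximal gradient algorithms.

## 2. Preliminary and Notation

An operator $A$ is $\kappa$-inverse strongly monotone ($\kappa$-ism) if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$ for all $x,y$. Put
$$T_r=(I+rB)^{-1}(I-rA),\qquad G_r=(I-T_r)/r.$$
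The zeros of $G_r$ are the points of $\Omega$. With $h_n=\alpha_nr_n$ and $v_n=G_{r_n}x_n$, iteration (2) reads $x_{n+1}=x_n-h_nv_n$.

We fix a compact set $\mathcal K\subset\mathcal P$ and use the maximum norm on $\mathbb R^2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\mathcal K$ and may change from line to line.

**Lemma 1** (Kirszbraun's theorem, applied to $I-2\kappa A$). *A $\kappa$-ism operator defined on a subset of $\mathscr H$ has a $\kappa$-ism extension to $\mathscr H$.*

**Lemma 2** (see [14]; for finite families, [13]). *Let a family of triples $(z,\varphi,g)\in\mathscr H\times\mathbb R\times\mathscr H$ satisfy*
$$\varphi-\varphi'-\langle g',z-z'\rangle-\tfrac12\|g-g'\|^2\ge0\tag{3}$$
*for all ordered pairs. Then some convex $f$ with 1-Lipschitz gradient satisfies $f(z)=\varphi$ and $\nabla f(z)=g$ for every triple.*

**Lemma 3** (see [15]). *The law of a finite sum $Y$ of independent Bernoulli variables is unimodal, and its modes lie within distance 1 of $\mathbb EY$. Hence $\mathbb P(Y=k)\le\mathbb P(Y=k+1)$ for $k\le\mathbb EY-2$.*

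The next two lemmas are standard in nature. We prove them to cover the whole range $\mathcal P$.

**Lemma 4.** *Let $(r,\alpha),(s,\beta)\in\mathcal K$, $h=\alpha r$, $k=\beta s$, $v=G_rx$ and $w=G_sy$. Then:*

(i) $2\langle v-w,x-y\rangle\ge(\max\{h,k\}+c)\|v-w\|^2-C(r-s)^2(\|v\|^2+\|w\|^2)$;

(ii) *if $r=s$, then $2\langle v-w,x-y\rangle\ge(h+c)\|v-w\|^2+c\|Ax-Ay\|^2$, so $G_r$ is $C$-Lipschitz and $I-hG_r$ is nonexpansive;*

(iii) $\|G_rx-G_sx\|\le C|r-s|\,\|G_sx\|$.

*Proof.* We have $v-Ax\in B(x-rv)$ and $w-Ay\in B(y-sw)$. With $u=rv-sw$, the assumptions on $A$ and $B$ give
$$\langle v-w,x-y\rangle\ge\langle v-w,u\rangle-\frac{\|u\|^2}{4\kappa}+\kappa\Big\|Ax-Ay-\frac u{2\kappa}\Big\|^2 .$$
Write $u=r(v-w)+(r-s)w$, and note that $2r-r^2/(2\kappa)-h$ has a positive minimum on $\mathcal K$. Young's inequality yields
$$2\langle v-w,x-y\rangle\ge(h+c)\|v-w\|^2-C(r-s)^2\|w\|^2.$$
This gives (i) by symmetry and (iii) by taking $x=y$. For (ii), keep the last square in the first inequality. □

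**Lemma 5.** *Let $(r_n,\alpha_n)\in\mathcal K$ for all $n$. Then:*

(i) *$(x_n)$ is Fejér monotone with respect to $\Omega$, $\sum_n\|v_n\|^2\le Cd^2$, and $(x_n)$ converges weakly to a point of $\Omega$;*

(ii) *$\|v_{n+1}\|^2\le(1+C|r_{n+1}-r_n|)\|v_n\|^2$, and if $r_{n+1}=r_n$, then*
$$c\big(\|v_{n+1}-v_n\|^2+\|Ax_{n+1}-Ax_n\|^2\big)\le\|v_n\|^2-\|v_{n+1}\|^2;\tag{4}$$

(iii) *$\|G_sx\|\le\|u\|$ whenever $u\in(A+B)x$, and $\|v_{n+1}\|\le\|v_n\|$ whenever $\alpha_n=1$.*

*Proof.* (i) For $z\in\Omega$, Lemma 4(ii) gives $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-c\|v_n\|^2$. Hence $x_n-T_{r_n}x_n\to0$, and $v_n-Ax_n+AT_{r_n}x_n\in(A+B)T_{r_n}x_n$ tends to $0$. Since $A+B$ is maximal monotone, every weak cluster point lies in $\Omega$. Weak convergence follows.

(ii) Apply Lemma 4(ii) to $x_n$ and $x_{n+1}$. This gives (4) with $G_{r_n}x_{n+1}$ in place of $v_{n+1}$. Then use Lemma 4(iii).

(iii) The first claim follows from $x=(I+sB)^{-1}(x-sAx+su)$. If $\alpha_n=1$, then $r_n<2\kappa$, so $I-r_nA$ is nonexpansive. Thus $u=r_n^{-1}[(I-r_nA)x_n-(I-r_nA)x_{n+1}]$ belongs to $(A+B)x_{n+1}$ and has norm at most $\|v_n\|$. □

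## 3. Stability Theorems

Let $(x_n)$ and $(y_n)$ be generated by (2) with parameters $(r_n,\alpha_n)$ and $(s_n,\beta_n)$ in $\mathcal K$. Denote their weak limits by $x^*$ and $y^*$, and put $k_n=\beta_ns_n$ and $w_n=G_{s_n}y_n$.

We compare the orbits at equal times rather than at equal indices. Let $t_n=\sum_{j<n}h_j$. For $t\in[t_n,t_{n+1})$, set
$$\sigma(t)=t-t_n,\quad r(t)=r_n,\quad v(t)=v_n,\quad x(t)=x_n-\sigma(t)v_n.$$
Define $\tau(t),s(t),w(t),y(t)$ in the same way from the grid $t_n'=\sum_{j<n}k_j$.

**Lemma 6.** *For arbitrary starting points,*
$$\begin{aligned}\|x^*-y^*\|^2+c\int_0^\infty\|v-w\|^2\le{}&\|x_0-y_0\|^2+\int_0^\infty(\sigma-\tau)(\|v\|^2-\|w\|^2)\\&+C\int_0^\infty(r-s)^2(\|v\|^2+\|w\|^2).\end{aligned}\tag{5}$$

*Proof.* On a nonempty cell $[t_n,t_{n+1})\cap[t'_m,t'_{m+1})$ we have
$$\frac d{dt}\|x-y\|^2=-2\langle v-w,x_n-y_m\rangle+(\sigma+\tau)\|v-w\|^2+(\sigma-\tau)(\|v\|^2-\|w\|^2).$$
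At the left end of the cell one of $\sigma,\tau$ vanishes, say $\tau$. The mean of $\sigma+\tau$ over the cell then equals the limit of $\sigma$ at the right end, which is at most $h_n$. So in all cases this mean is at most $\max\{h_n,k_m\}$.

Integrate over the cell, apply Lemma 4(i), and sum over the cells. All integrals converge absolutely by Lemma 5(i). Since $x(t)-y(t)\rightharpoonup x^*-y^*$, weak lower semicontinuity of the norm gives (5). □

**Theorem 7.** *Let $x_0=y_0$, and suppose that:*

(C1) *$(r_n,\alpha_n),(s_n,\beta_n)\in\mathcal K$ for all $n$;*

(C2) *$|r_n-s_n|\le\delta$ and $|\alpha_n-\beta_n|\le\delta$ for all $n$;*

(C3) *$\sum_n|r_{n+1}-r_n|\le V$ and $\sum_n|s_{n+1}-s_n|\le V$.*

*Then $\|x^*-y^*\|\le Ce^{CV}\sqrt\delta\,d$. If in addition $\alpha_n=\beta_n=1$ for all $n$, then $\|x^*-y^*\|\le C\sqrt{(1+V)\delta}\,d$.*

*Proof.* Put $\nu_n=\|v_n\|^2$. By Lemma 5, $\nu_n\le\Gamma\nu_j$ for $j\le n$, where $\Gamma=e^{CV}$ in general and $\Gamma=1$ without relaxation. The same holds for $\|w_n\|^2$. Therefore
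$$(n+1)(\|v_n\|^2+\|w_n\|^2)\le C\Gamma d^2.\tag{6}$$
We show that both integrals on the right of (5) are at most $C(1+\Gamma V)\delta d^2$, which proves both claims.

Let $\Sigma(t)=\int_0^t(\sigma-\tau)$. We have
$$|t_n-t_n'|\le C\delta n,\qquad\int_0^{t_n}\sigma=\frac12\sum_{j<n}h_j^2,\qquad\int_0^{t_n'}\tau=\frac12\sum_{j<n}k_j^2.$$
Hence $|\Sigma(t_n)|+|\Sigma(t_n')|\le C\delta n$. Summation by parts gives
$$\begin{aligned}\Big|\int_0^{t_M}(\sigma-\tau)\|v\|^2\Big|&\le C\delta\Big(M\nu_M+\sum_{n=1}^Mn|\nu_{n-1}-\nu_n|\Big)\\&=C\delta\Big(\sum_{n<M}\nu_n+2\sum_{n=1}^Mn(\nu_n-\nu_{n-1})_+\Big).\end{aligned}$$
By Lemma 5(ii) and (6), $n(\nu_n-\nu_{n-1})_+\le C\Gamma d^2|r_n-r_{n-1}|$. This bounds the term containing $\|v\|^2$. The term containing $\|w\|^2$ is symmetric.

For the second integral, let $I_j$ be the closed interval with endpoints $t_j$ and $t_j'$. Then
$$|r(t)-s(t)|\le\delta+\sum_{j\ge1}|r_j-r_{j-1}|\,\mathbf 1_{I_j}(t).$$
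The length of $I_j$ is at most $C\delta j$. On $I_j$ we have $t\ge cj$, so (6) gives $\|v\|^2+\|w\|^2\le C\Gamma d^2/j$ there. Since $(r-s)^2\le C|r-s|$, the required bound follows. □

For constant parameters $p=(r,\alpha)$ we write $x^*(p)$ for the limit, the starting point being fixed. In this case only the length of an initial part of the orbit matters.

**Theorem 8.** *Let $p,q\in\mathcal K$ with $|p-q|\le1/N$, where $N\ge1$ is an integer, and let $(v_n)$ correspond to $p$. Then*
$$\|x^*(p)-x^*(q)\|\le\frac CN\Big(d+\sum_{n<N}\|v_n\|\Big).\tag{7}$$

*Proof.* Write $q=(s,\beta)$, $h=\alpha r$, $k=\beta s$ and $\Lambda=N^{-1}\sum_{n<N}\|v_n\|$. By Lemma 4, $I-kG_s$ is nonexpansive and $\|hG_rx_n-kG_sx_n\|\le C\|v_n\|/N$. Hence $\|x_N-y_N\|\le C\Lambda$. Moreover, $\|v_N\|\le\Lambda$ by (4), and then $\|w_N\|\le C\Lambda$ by Lemma 4(ii) and (iii).

Apply Lemma 6 to the orbits starting at $x_N$ and $y_N$, and split
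$$\sigma-\tau=(\sigma-h/2)-(\tau-k/2)+(h-k)/2 .$$
The first two terms have bounded primitives, while $\|v\|^2$ and $\|w\|^2$ decrease to zero. After integration by parts, they contribute at most $C(\|v_N\|^2+\|w_N\|^2)\le C\Lambda^2$. The third term contributes at most
$$\frac CN\int\|v-w\|\,\|v+w\|\le c\int\|v-w\|^2+\frac{Cd^2}{N^2},$$
where $c$ is the constant in (5). The last integral in (5) is also at most $Cd^2/N^2$. This proves (7). □

**Corollary 9.** *For $p\in\mathcal K$, let $\omega_p(\delta)=\sup\{\|x^*(q)-x^*(p)\|:q\in\mathcal K,\ |q-p|\le\delta\}$. Then*
$$\sum_{N\ge1}\omega_p(1/N)^2\le Cd^2.$$
*In particular, $\omega_p(\delta)=o(\sqrt\delta)$ as $\delta\to0$.*

*Proof.* Combine (7), Hardy's inequality and Lemma 5(i). The last claim holds because $\omega_p(1/N)$ is nonincreasing. □

**Remark 10.** Each step of (2) is nonexpansive. Summable errors $e_n$, as allowed in [2], therefore move a limit by at most $\sum_n\|e_n\|$. We do not know whether the factor $e^{CV}$ in Theorem 7 can be replaced by $\sqrt{1+V}$.

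## 4. Sharpness

We first show that Corollary 9 is optimal. The idea is to let orbits travel at speed about $N^{-1/2}$ for about $N$ steps and then brake within a bounded number of steps. The limit records the phase at which an orbit enters the braking zone.

**Lemma 11.** *For each $h_0\in(0,1)$ there are an open interval $U\ni h_0$ and $c_0>0$ with the following property. For every large $N$ there are a $\frac12$-ism operator $A$ on $\ell^2(\mathbb Z)\times\mathbb R$ with $A0=0$, and a unit vector $X_0$, such that the weak limit $X^*(h)$ of $X_{n+1}=X_n-hAX_n$ satisfies*
$$\sup_{|h'-h|\le2/N}\|X^*(h')-X^*(h)\|\ge c_0N^{-1/2}\qquad(h\in U).$$

*Proof.* *Step 1: the orbits.* Let $S$ be the right shift on $\ell^2(\mathbb Z)$, and let $L=I-S$. Then $\langle Lx,x\rangle=\frac12\|Lx\|^2$. For $a\in[0,1]$, the operator $I-aL$ is convolution with the Bernoulli law of mean $a$.

Put $\gamma=h_0/6$, and fix $m\ge1$ with $16(1-h_0)^m\le h_0\gamma$. Define
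$$\chi^i_j=\Big(1-\frac{(i+1)h_0}3\Big)(1-h_0)^j\qquad(i=0,1;\ 0\le j\le m).$$
For a small $\eta>0$, let $H_i$ be the set of $h\in[h_0-\eta,h_0+\eta]$ for which $n_h=(N-\chi_0^i)/h$ is an integer. For large $N$, each point of $U=(h_0-\eta/2,h_0+\eta/2)$ lies within $2/N$ of both $H_0$ and $H_1$.

Let $x_0$ be the binomial law with parameters $N$ and $1/2$, so that $\|x_0\|\le N^{-1/4}$. For each $i$ and each $h\in H_i$, form the chain
$$x_{n+1}=(I-h\chi_nL)x_n\qquad(n<M:=n_h+m),$$
where $\chi_n=1$ for $n<n_h$ and $\chi_{n_h+j}=\chi_j^i$. Put $z=(I-\chi_m^iL)x_M$.

The *data points* are the $x_n$ with $n<M$, of weight $\chi_n$; the points $z$, of weight $0$; and the origin, of weight $1$. Call a data point *special* if its weight is $\chi_0^1$. Every other weight differs from $\chi_0^1$ by at least $h_0/3$.

Each nonzero data point $x$ is a probability law. Let $t(x)$ be its mean minus $3N/2$. Below, $o(1)$ refers to $\eta+1/N\to0$ and is uniform over the points considered. By construction, a nonzero data point of weight $\chi$ satisfies
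$$t(x)\le-\chi+o(1);\qquad\text{if }\chi<1,\text{ then }t(x)=-\chi+o(1)\text{ and }t(x)\ge-1.\tag{8}$$

*Step 2: inner products.* Let $\varsigma=5/4-h_0$ and
$$\theta^2=\frac{N^{-3/2}}{2\pi}\int_{\mathbb R}u^2e^{-\varsigma u^2}du.$$
We claim that, for nonzero data points or points $x_M$ with $t(x),t(x')\ge-3$,
$$\langle Lx,Lx'\rangle=\theta^2(1+o(1)),\qquad\langle Lx,x'\rangle=\theta^2\big(t(x)-t(x')+\tfrac12+o(1)\big).\tag{9}$$

Indeed, such an $x$ is the convolution of $x_0$, of $N/h+O(1)$ Bernoulli laws of mean $h$, and of at most $m+1$ further Bernoulli laws. Its characteristic function therefore satisfies
$$|\hat x(\omega)|\le e^{-N\omega^2/8}\quad(|\omega|\le\pi),\qquad|\hat x(u/\sqrt N)|\to e^{-\varsigma u^2/2}.$$
For $|\omega|\le1$ we have $\arg(1-a+ae^{\mathrm i\omega})=a\omega+g(a,\omega)\omega^3$, with $g$ continuous on $[0,1]\times[-1,1]$. Both chains have step $h_0+o(1)$. Hence the phase difference $\psi=\arg\hat x-\arg\hat x'$ satisfies
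$$\psi(\omega)=(t(x)-t(x'))\omega+o(1)N\omega^3\qquad(|\omega|\le1).$$
By Parseval's identity,
$$\langle Lx,Lx'\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat x\hat x'|\,4\sin^2\frac\omega2\,\cos\psi\,d\omega,$$
$$\langle Lx,x'\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat x\hat x'|\,2\sin\frac\omega2\,\sin\Big(\psi+\frac\omega2\Big)d\omega .$$
The range $|\omega|>1$ is exponentially small. On the rest, substitute $\omega=u/\sqrt N$. Dominated convergence then gives (9).

*Step 3: the operator.* Give each data point a second coordinate $y$. It equals $h\gamma\theta$ for the points that follow the special point in a chain with $i=1$, including $z$, and it equals $0$ otherwise. For a data point of weight $\chi$, set
$$A(x,y)=\begin{cases}(\chi Lx,-\gamma\theta)&\text{if }x\text{ is special},\\(\chi Lx,0)&\text{otherwise.}\end{cases}$$
Take data points $x,x'$ with weights $\chi\ge\chi'$, and put
$$\begin{aligned}F&=\langle\chi Lx-\chi'Lx',x-x'\rangle-\tfrac12\|\chi Lx-\chi'Lx'\|^2\\&=\tfrac{\chi'}2\|L(x-x')\|^2+(\chi-\chi')\langle Lx,x-x'\rangle-\tfrac12\|\chi Lx-\chi'Lx'\|^2 .\end{aligned}$$
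The $\frac12$-ism inequality holds if $F\ge0$ for all pairs, and $F\ge\frac32\gamma^2\theta^2=h_0^2\theta^2/24$ when exactly one point is special. There are three cases.

(a) If $\chi=\chi'$, then $F=\frac12\chi(1-\chi)\|L(x-x')\|^2\ge0$, and both points or neither are special.

(b) Suppose that $\chi>\chi'$ and that $x=0$ or $t(x)<-3$. Then $\chi=1$ and $\langle Lx,x'\rangle\le0$. To see the latter for $x\ne0$, let $Y$ be the difference of independent variables with laws $x'$ and $x$. It is an integer translate of a Bernoulli sum, and $\mathbb EY\ge2$ by (8). So Lemma 3 gives $\langle Lx,x'\rangle=\mathbb P(Y=0)-\mathbb P(Y=1)\le0$. It follows that
$$F\ge\tfrac12\chi'(1-\chi')\|Lx'\|^2\ge0.$$
If $x'$ is special, this is at least $(h_0/9-o(1))\theta^2$.

(c) In the remaining case, (8) and (9) give
$$F/\theta^2=(\chi-\chi')(t(x')-t(x))-\tfrac12(\chi-\chi')^2+o(1)\ge\tfrac12(\chi-\chi')^2-o(1).$$
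The weights form a fixed finite set, so this is eventually positive. It is at least $h_0^2/18-o(1)$ if one point is special.

Thus, for $\eta$ small and $N$ large, $A$ is $\frac12$-ism on the data, and in particular well defined. Extend it by Lemma 1.

*Step 4: the limits.* Start at $(x_0,0)$ with step $h\in H_i$. The iteration follows the chain and reaches $(x_M,\,ih\gamma\theta)$. By (9), this point lies within $2(1-h_0)^m\theta\le h_0\gamma\theta/8$ of the zero $(z,\,ih\gamma\theta)$. By Fejér monotonicity, so does the limit.

We may assume $h\ge h_0/2$. Then any limit for $H_0$ and any limit for $H_1$ are at least $h_0\gamma\theta/4$ apart. Every $h\in U$ has a point of each set within distance $2/N$, so one of the two limits is at least $h_0\gamma\theta/8$ away from $X^*(h)$. Finally, replace $A$ by $\lambda A(\cdot/\lambda)$ with $\lambda=1/\|x_0\|\ge N^{1/4}$. This multiplies all orbits by $\lambda$ and proves the lemma. □

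**Theorem 12.** *Let $(\epsilon_N)$ be positive, nonincreasing and square summable. There are a $\kappa$-ism operator $A$ on $\ell^2$ with $A0=0$, and a starting point, for which the following holds with $B=0$. For every $(r,\alpha)\in\mathcal P$ and all sufficiently large $N$,*
$$\sup_{|s-r|\le1/N}\|x^*(s,\alpha)-x^*(r,\alpha)\|\ge\epsilon_N,\qquad\sup_{|\beta-\alpha|\le1/N}\|x^*(r,\beta)-x^*(r,\alpha)\|\ge\epsilon_N.$$

*Proof.* For $B=0$ the iteration depends only on $h=\alpha r\in(0,2\kappa)$. We take $\kappa=1/2$; rescaling to general $\kappa$ only changes the integer $l$ below. Cover $(0,1)$ by countably many intervals $U_i$ from Lemma 11, with constants $c_i$.

The sequence $(2^{j/2}\epsilon_{2^j})$ is square summable. Choose a positive square summable sequence $(b_j)$ with $b_j/(2^{j/2}\epsilon_{2^j})\to\infty$. Then $a_j=\sum_{l\le j}2^{-l}b_{j-l}$ is also square summable.

For each $i$ and all large $j$, take the example of Lemma 11 for $U_i$ and $N=2^j$, rescaled so that its starting point has norm $2^{-i}a_j$. Let $A$ and $x_0$ be the Hilbert direct sums of these examples. Then $A$ is $\frac12$-ism, and the iteration acts separately on the summands.

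Let $\alpha r\in U_i$, and fix $l\ge0$ with $2^{2-l}\le\min\{r,\alpha\}$. If $2^j\le N<2^{j+1}$ and $j$ is large, the summand $(i,j+l)$ shows that a change of $h$ by at most $\min\{r,\alpha\}/N$ can move the limit by at least
$$c_i2^{-i}a_{j+l}2^{-(j+l)/2}\ge c_i2^{-i-3l/2}\,b_j2^{-j/2}\ge\epsilon_{2^j}\ge\epsilon_N .$$
Such a change of $h$ can be made through either $r$ or $\alpha$. □

Take $\epsilon_N=N^{-1/2}/\log(N+1)$. Then $r\mapsto x^*(r,\alpha)$ satisfies no Hölder condition of order greater than $1/2$ at any point, so it is nowhere differentiable. In particular, the exponent of $\delta$ in Theorem 7 is optimal.

Next we show that (C3) cannot be omitted, and that the power of $1+V$ in the unrelaxed bound cannot be lowered.

**Theorem 13.** *Let $0<a<b<2\kappa$. There are $c,C>0$, depending only on $a,b,\kappa$, with the following property. For every small $\delta>0$ there are a problem (1) in $\mathbb R^4$, a starting point with $d\le1$, and step sizes $r_n\in\{a,b\}$ with $\sum_n|r_{n+1}-r_n|\le C/\delta$, such that the unrelaxed iterations with steps $(r_n)$ and $(r_n+\delta)$ have limits at least $c$ apart.*

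*Proof.* The small constants $\epsilon,\ell>0$ will be fixed below. Implied constants depend only on $a,b,\kappa$. Let $m=\lceil1/(\epsilon\delta)\rceil$, and define $\theta$ by
$$m(\arctan a\theta+\arctan b\theta)=2\pi .$$
Then $m\theta\to2\pi/(a+b)$ as $m\to\infty$, and $\theta=O(\epsilon\delta)$. Let $(r_n)$ consist of $m$ periods, each made of $m$ values $a$ followed by $m$ values $b$. For $n\ge M:=2m^2$, let $r_n=a$. The variation is $2m(b-a)$.

For $X=(\xi,\zeta,y)\in\mathbb C\times\mathbb R\times\mathbb R$, put
$$WX=\epsilon\theta(-\zeta,\operatorname{Re}\xi,0),\qquad RX=(\mathrm i\theta\xi,0,0),\qquad\Pi X=(\xi,\zeta,0).$$
With $\eta=2\kappa\epsilon^2\theta^2$ and $D=\{\zeta-y\le\ell\}$, define
$$A=W+\eta\Pi,\qquad B=R-W+N_D,$$
where $N_D$ is the normal cone. The operators $W$ and $R$ are skew. Hence $B$ is maximal monotone, $A$ is $\kappa$-ism once $\kappa\eta\le1/2$, and $0\in\Omega$.

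Start at $(\xi_0,0,0)$ with $|\xi_0|=1$, and let $\varrho_n$ denote either $r_n$ or $r_n+\delta$. Then $X_n\in D$ and $\|X_n\|\le1$. Lemma 5(iii) gives $\|X_{n+1}-X_n\|=O(\theta)$. With $u_n=\zeta_n+y_n$, the iteration yields
$$\begin{aligned}(1+\mathrm i\theta\varrho_n)\xi_{n+1}&=(1-\varrho_n\eta)\xi_n-\varrho_n\epsilon\theta(\zeta_{n+1}-\zeta_n),\\u_{n+1}-u_n&=-\varrho_n\eta\zeta_n+\varrho_n\epsilon\theta\operatorname{Re}(\xi_{n+1}-\xi_n).\end{aligned}\tag{10}$$
Moreover, $y_{n+1}\ge y_n$, with strict inequality only if $\zeta_{n+1}-y_{n+1}=\ell$.

Let $\tilde\xi_n=\xi_0\prod_{j<n}(1+\mathrm i\theta\varrho_j)^{-1}$. Since $M\theta^2=O(1)$, the first equation in (10) gives $\xi_n=\tilde\xi_n+O(\epsilon)$ for $n\le M$. Summing the second by parts gives
$$u_n=\epsilon S_n+O(\epsilon^2),\qquad S_n=\theta\operatorname{Re}\sum_{j=1}^n(r_{j-1}-r_j)\tilde\xi_j\qquad(n\le M).$$
Let $\rho_1=\tilde\xi_m/\xi_0$ and $\rho=\tilde\xi_{2m}/\xi_0$. After $l$ periods,
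$$S_{2ml}=\theta(b-a)\operatorname{Re}\Big[\xi_0(\rho-\rho_1)\sum_{j<l}\rho^j\Big],$$
and within a period $S_n$ changes by $O(\theta)$.

For the steps $r_n$, the number $\rho$ is real and $1-O(1/m)\le\rho\le1$. Also $\rho-\rho_1\to1-e^{-2\pi\mathrm ia/(a+b)}\ne0$ as $m\to\infty$. Choose $\xi_0$ with $\xi_0(\rho-\rho_1)>0$. Then $S_M\ge c_1$ for large $m$, where $c_1>0$ depends only on $a$ and $b$.

For the steps $r_n+\delta$, we have $|\rho|\le1$, and the argument of $\rho$ modulo $2\pi$ has size comparable to $\delta$. Hence $1/|1-\rho|=O(1/\delta)$. This gives $S_n=O(\theta/\delta)=O(\epsilon)$, so $u_n=O(\epsilon^2)$ for $n\le M$.

The last bound persists for $n>M$ as long as $y_0=\dots=y_{n-1}=0$. Indeed, put $a'=a+\delta$ and $\tilde u_n=u_n-a'\epsilon\theta\operatorname{Re}\xi_n$. If $n\ge M$ and $y_n=0$, then (10) gives
$$\tilde u_{n+1}=(1-a'\eta)\tilde u_n-a'\eta\cdot a'\epsilon\theta\operatorname{Re}\xi_n,$$
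so $|\tilde u_{n+1}|\le\max\{|\tilde u_n|,a'\epsilon\theta\}$.

Now set $\ell=c_1\epsilon/4$, and fix $\epsilon$ so small that all the $O(\epsilon^2)$ terms above are at most $\ell$. For the steps $r_n+\delta$, a first index with $y_n>0$ would give $u_n=\ell+2y_n>\ell$, which is impossible. So $y_n\equiv0$. For the steps $r_n$, we have $u_M\ge3\ell$ and $X_M\in D$, so $y_n\ge\ell$ for all $n\ge M$. The two limits are therefore at least $\ell$ apart. □

## 5. Application

Consider the minimization of $f+g$, where $f$ is convex with $(1/\kappa)$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. By the Baillon–Haddad theorem [5], this is problem (1) with $A=\nabla f$ and $B=\partial g$. When $g$ is the indicator of a closed convex set, (2) is the relaxed gradient projection algorithm considered in [2].

**Theorem 14.** *Suppose that $f+g$ has a minimizer. If $p,q\in\mathcal K$ and $|p-q|\le\delta\le1/2$, then*
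$$\|x^*(p)-x^*(q)\|\le C\delta\sqrt{\log(1/\delta)}\;d.$$

*Proof.* It suffices to show that
$$\sum_n(n+1)\|v_n\|^2\le Cd^2.\tag{11}$$
The theorem then follows from (7), with $N=\lfloor1/\delta\rfloor$, and the Cauchy–Schwarz inequality. Residual estimates of this kind are known for $\alpha=1$ [16]. To cover all of $\mathcal P$, we use a variant of the forward-backward envelope [17].

Put $a_n=\nabla f(x_n)$ and $\bar x_n=x_n-rv_n$, so that $v_n-a_n\in\partial g(\bar x_n)$. Let $z=P_\Omega x_0$ and
$$\Phi_n=f(x_n)-r\langle a_n,v_n\rangle+g(\bar x_n)-(f+g)(z).$$
The descent lemma and convexity give
$$-\frac{r^2}{2\kappa}\|v_n\|^2\le\Phi_n\le\langle v_n,x_n-z\rangle.$$
The subgradient inequalities at $x_{n+1}$ and $\bar x_{n+1}$, followed by Young's inequality and (4), give
$$\begin{aligned}\Phi_{n+1}-\Phi_n&\le-h\langle v_{n+1},v_n\rangle-r\langle v_{n+1},v_{n+1}-v_n\rangle-r\langle a_{n+1}-a_n,v_n\rangle\\&\le-\tfrac h2\|v_n\|^2+C(\|v_n\|^2-\|v_{n+1}\|^2).\end{aligned}$$
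Hence $\frac h2\sum_{j\ge n}\|v_j\|^2\le\langle v_n,x_n-z\rangle+C\|v_n\|^2$. Sum this over $n$. Since $2h\sum_n\langle v_n,x_n-z\rangle\le d^2+h^2\sum_n\|v_n\|^2$, we obtain (11). □

The logarithm is needed even for gradient descent.

**Theorem 15.** *Let $0<h<2\kappa$. There is $c>0$, depending only on $\kappa$, with the following property. For every sufficiently small $\delta>0$ there are a convex $f$ with $(1/\kappa)$-Lipschitz gradient on a space of dimension $O(\log(1/\delta))$, and a starting point with $d\le1$, such that gradient descent with steps $h$ and $h+\delta$ has limits at least $c\delta\sqrt{\log(1/\delta)}$ apart.*

*Proof.* Take $\kappa=1$; implied constants may depend on $h$. Put
$$h'=h+\delta,\qquad m=\lfloor\tfrac1{10}\log_2(1/\delta)\rfloor,\qquad N=2^{3m},\qquad\rho=1-1/N.$$
Take orthonormal vectors $e$ and $e_k$ for $2m<k\le3m$. Define $Qe=0$ and $Qe_k=2^{-k}e_k/h$, and let $\varphi(z)=\frac12\langle Qz,z\rangle$. The first orbit is
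$$x_n=(I-hQ)^nx_0,\qquad x_0=m^{-1/2}\sum_ke_k.$$
Put $g_n=Qx_n$ and $u_n=-g_n/\|g_n\|$. Then $\|u_n-u_{n-1}\|\le2\|hQ\|=2^{-2m}$, and
$$\sqrt m/8\le h\sum_{n<N}\|g_n\|\le\sqrt m.\tag{12}$$
The upper bound follows by summing each coordinate. The lower bound follows from $h\|g_n\|\ge2^{-k}/(4\sqrt m)$ for $2^{k-1}\le n<2^k$.

We construct the second orbit so that its deviation from the first stays aligned with the motion. Define $\epsilon_0=0$ and $\epsilon_{n+1}=\rho\epsilon_n+\delta\|g_n\|$. Put $y_0=x_0$ and $D_0=0$. For $1\le n\le N$, put $E_n=\epsilon_nu_{n-1}$, $y_n=x_n+E_n$, and
$$D_n=\frac{\epsilon_n}{h'}(u_{n-1}-\rho u_n)\quad(n<N),\qquad D_N=\frac{\epsilon_N}2(u_{N-1}-e).$$
Then $y_{n+1}=y_n-h'(g_n+D_n)$ for $n<N$. Use the same formula to define $y_{N+1}$, and let $y_{n+1}=(I-h'Q)y_n$ for $n>N$.

For large $m$ we have
$$\langle D_n,E_n\rangle\ge\|D_n\|^2\qquad(1\le n\le N).\tag{13}$$
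For $n=N$ this is an equality. For $n<N$ it follows from $\langle u_{n-1}-\rho u_n,u_{n-1}\rangle\ge2^{-3m}$ and $\|u_{n-1}-\rho u_n\|^2\le4\cdot2^{-4m}$. By (12) and (13), all $E_n$ and $D_n$ are $O(\delta\sqrt m)$, and so is $y_{N+1}-x_{N+1}$.

Consider the *exact* triples $(z,\varphi(z),Qz)$, where $z=x_n$ with $n\ge0$ or $z=y_n$ with $n>N$. Consider also the *modified* triples
$$\big(y_n,\ \varphi(x_n)+\langle g_n+\tfrac12D_n,E_n\rangle,\ g_n+D_n\big)\qquad(1\le n\le N).$$
We check (3) for all pairs.

For two exact triples, the left side of (3) is at least $\frac14\langle Q(z-z'),z-z'\rangle\ge0$, because $0\le Q\le\frac12I$. For the triples at $x_n$ and $y_n$, with $1\le n\le N$, both inequalities reduce to (13).

For each remaining pair, replace every modified triple by the exact triple at the corresponding $x_n$. This changes the left side of (3) by $O(\delta\sqrt m)=O(2^{-10m}\sqrt m)$. Of the two resulting points, one is some $x_n$ with $n\le N$. The other is $x_j$ with $j\ne n$, or $y_j$ with $j>N$. The $e_{3m}$-coordinate of $x_j$ is $m^{-1/2}\rho^j$, and that of $y_j$ decreases for $j>N$. So the two points differ in this coordinate by at least $m^{-1/2}/(8N)$. For the exact triples, the left side of (3) is therefore at least $2^{-9m}/(256hm)$. This exceeds the change when $m$ is large.

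Lemma 2 now provides $f$, and $(x_n)$ and $(y_n)$ are its gradient descent orbits with steps $h$ and $h'$. We have $x_n\to0$, so $0$ minimizes $f$ and $d\le1$. On the other hand, $y_n\to\frac12h'\epsilon_Ne$. By (12) and $\rho^N\ge1/4$, this limit has norm at least $\delta\sqrt m/64$. □
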